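# The Cost of Choosing Directions for a Monotonic Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a monotonic network is trained, each input must be declared increasing or decreasing. In the original experiments these directions were read from the signs of a linear fit. We determine how far that rule can be improved. The target maps $[0,1]^D$ to $[0,1]$ and is monotonic in unknown directions, the labels are exact, and the inputs have an unknown density within $\eta\le1/2$ of uniform at every point. The chosen directions may cost at most $\epsilon$ in expected squared error, where $\epsilon$ lies between $D^{-1/2}$ and a small constant. Every rule needs at least $c(D/\epsilon)^2e^{c\Lambda}$ examples, where $c>0$ is an absolute constant and

$$\Lambda=\min\left\{\frac{\eta^2D}{\epsilon^2},\ \Big(\frac{\eta D}{\epsilon}\Big)^{2/3},\ \frac{\sqrt D}{\epsilon}\right\}.$$

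With unlimited computation, the exponent is attained up to a constant factor when the first term is smallest, and up to a factor $O(\log D)$ otherwise. If the density lies in $[1/2,3/2]$ and $\eta$ bounds only its root-mean-square deviation from uniform, the linear rule is optimal up to constants, in both sample size and tolerated deviation, among all rules using at most $e^{c\sqrt D}$ examples.

## 1 Introduction

A constraint helps a learning system only if it points the right way. Sill (Sill, 1997) enforced monotonicity by taking a minimum of maxima of hyperplanes with sign-constrained weights, and proved that the resulting networks are universal approximators of smooth monotonic functions. Later authors have treated partial monotonicity (Daniels and Velikova, 2010), the size of sign-constrained networks (Mikulincer and Reichman, 2022) and smoother training (Igel, 2024).

The approximation theorem applies once the signs are correct. In Sill's bond rating experiment the features were anonymous, so the signs were copied from a least-squares linear model. One might expect this step to be much easier than learning the target, since it asks for only $D$ bits. The same application suggests a difficulty, however. Only some bonds receive ratings, and selection can introduce dependence among features which were independent in the population.

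We show here that very slight selection makes the directions almost as expensive as the whole function. Fix a small accuracy $\epsilon$. For uniform inputs, order $D^2$ examples are necessary, and the linear rule needs no more. If the density may be perturbed pointwise by $\eta$, polynomially many examples suffice exactly when $\eta=O(\sqrt{\log D/D})$. This exceeds the tolerance of the linear rule by a factor of only $\sqrt{\log D}$. By the time $\eta=D^{-1/4}$, every rule needs $e^{\Omega(\sqrt D)}$ examples. The lower bounds hold even when the target is itself a monotonic network.

The closest known bounds concern learning or testing the entire function. Under the uniform distribution these tasks take $\exp(\tilde\Theta(\sqrt D/\epsilon))$ examples for Boolean monotonic functions, in our range of $\epsilon$ (Bshouty and Tamon, 1996; Blais et al., 2015; Black, 2024). Those lower bounds cannot apply to directions, which are cheap for uniform inputs. An exponential lower bound for learning is known when an adversary may add many arbitrarily labeled examples (Klivans et al., 2025), whereas all our labels are correct. Unknown directions have also been studied in distribution testing (Lee et al., 2026). Our model of selection is essentially the realisable contamination of (Ma et al., 2024), whose rate of roughly $\eta/\sqrt{\log n}$ for a Gaussian mean is a one-dimensional antecedent of the first term of $\Lambda$. We know of no earlier bounds for choosing directions in this model.

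Section II defines the problem and relates the cost of wrong directions to certain averages of the target. Section III proves the lower bounds. Section IV analyzes the linear rule and gives procedures which attain the exponent $\Lambda$, up to the factors stated in the abstract. Section V discusses what remains open.

## 2 Setting and Cost of Wrong Directions

Norms and expectations of functions on $[0,1]^D$ refer to the uniform distribution, and $E_p$ denotes expectation under a density $p$. We write $u_d=2x_d-1$. A point *dominates* another if it is at least as large in every coordinate. An *up-set* is a set containing every point which dominates one of its members.

For $\mathbf s\in\{\pm1\}^D$, let $M_{\mathbf s}$ consist of the Borel functions $m:[0,1]^D\to[0,1]$ which are nondecreasing in $x_d$ when $s_d=1$ and nonincreasing in $x_d$ when $s_d=-1$. Let $M=\bigcup_{\mathbf s}M_{\mathbf s}$. A *monotonic network* with directions $\mathbf s$ is a minimum of finitely many groups. Each group is a maximum of finitely many affine functions whose weights satisfy $s_dw_d\ge0$. As in Sill's approximation proof, zero weights are allowed.

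The *cost* of using directions $\mathbf t$ for the target $m$ is

$$L(m,\mathbf t)=\inf_{g\in M_{\mathbf t}}\|m-g\|_2^2 .$$

This is also the infimum of the squared error over all networks with directions $\mathbf t$. Indeed, clipping such a network to $[0,1]$ gives a member of $M_{\mathbf t}$ without increasing its error. Conversely, any member of $M_{\mathbf t}$ can be smoothed and then approximated by Sill's theorem. Note that a wrong sign on an irrelevant input costs nothing.

For $0\le\eta\le1/2$ we consider two classes of input densities,

$$P_\infty(\eta)=\{p:|p-1|\le\eta\},\qquad P_2(\eta)=\{p:|p-1|\le\tfrac12,\ \|p-1\|_2\le\eta\}.$$

The first is contained in the second. Measuring the cost under $p$ would change it by at most a factor of two.

A *rule* receives $n$ independent examples $(\mathbf x,m(\mathbf x))$ with $\mathbf x\sim p$ and outputs $\mathbf t\in\{\pm1\}^D$. It may be randomized. It knows $D,\eta,\epsilon$, but neither $m$ nor $p$. It *succeeds* on a class of densities if its expected cost is at most $\epsilon$ for every $m\in M$ and every $p$ in the class.

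**Throughout the paper we assume $D^{-1/2}\le\epsilon\le\epsilon_0$**, where $\epsilon_0$ is a sufficiently small absolute constant. In particular, $D$ is large. The letters $c,C$ denote positive absolute constants which may change from line to line. The quantity $\Lambda$ is defined in the abstract. Observe that $\Lambda\le D$, and that $\Lambda\le\sqrt D$ exactly when $\eta\le\epsilon D^{-1/4}$, in which case $\Lambda=\eta^2D/\epsilon^2$.

For $\mathbf a\in[-\frac12,\frac12]^D$, define the *tilted* density and mean

$$\psi_{\mathbf a}(\mathbf x)=\prod_d(1+a_du_d),\qquad F(\mathbf a)=E[m\psi_{\mathbf a}].$$

For a set $W$ of inputs, let $\mathbf s_W$ agree with $\mathbf s$ on $W$ and vanish elsewhere, and put $V_W(m)=E\,\mathrm{Var}(m\mid x_d,\ d\notin W)$. The next lemma uses the usual Margulis–Russo differentiation argument (Russo, 1981). The named inequalities of probability used below can be found in (Boucheron et al., 2013).

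**Lemma 2.1** Let $m\in M_{\mathbf s}$, let $W$ be a set of inputs, and let $0\le\theta\le1/2$.

(a) If $\mathbf t$ differs from $\mathbf s$ exactly on $W$, then $L(m,\mathbf t)\le V_W(m)$.

(b) $V_W(m)\le\sum_{d\in W}s_dE[mu_d]$, and each term is nonnegative.

(c) $F(\theta\mathbf s_W)-F(\mathbf 0)\ge\theta V_W(m)/2$, and $F(-\theta\mathbf s_W)\le F(\mathbf 0)$.

**Proof:**

Averaging $m$ over the inputs in $W$ gives a member of $M_{\mathbf t}$, which proves (a). Monotonicity gives $s_d\,\partial F/\partial a_d\ge0$ everywhere, and hence the last assertions of (b) and (c).

For the rest, reflect coordinates so that all $s_d=1$, and condition on the inputs outside $W$. Since $m=\int_0^1 1[m>y]\,dy$ and variance is convex, it suffices to treat the indicator of an up-set $G$.

Let $q(\theta)$ be the probability of $G$ when each remaining input has density $1+\theta u_d$. A section of $G$ in direction $d$ is an interval from some $b_d$ to $1$. Its probability is $r_d=(1-b_d)(1+\theta b_d)$, and

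$$\frac{\partial r_d}{\partial\theta}=b_d(1-b_d)\ge\frac{r_d(1-r_d)}{1+\theta}.$$

Average over the other inputs and sum over $d$. The Efron–Stein inequality bounds the variance under a product measure by the sum of the expected one-coordinate variances, so $q'\ge q(1-q)/(1+\theta)$. At $\theta=0$ this is (b).

The same inequality shows that the odds $q/(1-q)$ grow by a factor of at least $e^{2\theta/3}$ between $0$ and $\theta$, apart from the trivial cases $q(0)\in\{0,1\}$. Therefore

$$q(\theta)-q(0)\ge(1-e^{-2\theta/3})\,q(0)(1-q(0))\ge\tfrac\theta2\,q(0)(1-q(0)),$$

which is (c). ∎

## 3 Lower Bounds

Our hard targets resemble the networks in Sill's approximation proof, with random points in place of his grid. They are continuous relatives of Talagrand's random formulas (Talagrand, 1996). Attaching an extra random input to a clause follows (Chen et al., 2017), and confining the construction to a thin layer to make the clauses more numerous follows (Black, 2024). The additional ingredient is a small change of input density which erases the evidence about the extra inputs.

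**Theorem 3.1** For any rule using $n\le c(D/\epsilon)^2e^{c\Lambda}$ examples, there are a monotonic network $m\in M$ and a density in $P_\infty(\eta)$ for which the expected cost exceeds $\epsilon$.

**Proof:**

Write the input as $(\mathbf x,\mathbf z)$, where $\mathbf x$ has $A=\lceil D/2\rceil$ coordinates and $\mathbf z$ has $B=\lfloor D/2\rfloor$. The target will increase in $\mathbf x$. Its directions in $\mathbf z$ form a uniformly random vector $\mathbf s\in\{\pm1\}^B$. For a parameter $\rho\in[1600\epsilon,1]$, to be chosen at the end, set

$$\alpha=\frac{1600\epsilon}{\rho}\le1,\qquad \kappa=\frac1{\rho\sqrt A}\le1,\qquad \Delta=e^{-\kappa A/24}=e^{-\sqrt A/(24\rho)}.$$

*The target.* A *corner* is a pair $(\mathbf w,j)$, with a position $\mathbf w\in[0,\infty)^A$ and a mark $j\in\{0,\ldots,B\}$. Draw a Poisson process of corners, independently of $\mathbf s$. The expected number with mark $0$ is $e^{\kappa A/2}$, and the expected number with each other mark is $(\alpha/B)e^{\kappa A/2}$. The coordinates of each position are independent exponential variables of rate $\kappa$.

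A corner *covers* $\mathbf x$ if $\mathbf w$ dominates $\mathbf x$. It *blocks* $(\mathbf x,\mathbf z)$ if it covers $\mathbf x$ and either $j=0$ or $s_j(z_j-\frac12)\le0$. Let $H=\{\mathbf x:\sum_dx_d>A/2\}$. Set $m(\mathbf x,\mathbf z)=1$ if $\mathbf x\in H$ and no corner blocks the point, and $m(\mathbf x,\mathbf z)=0$ otherwise. Then $m\in M$. We will replace it by a network later.

Define

$$\lambda(\mathbf x)=\exp\Big(\kappa\big(\tfrac A2-\textstyle\sum_dx_d\big)\Big),\qquad S=\sum_js_j\,\mathrm{sgn}(z_j-\tfrac12).$$

Thus $\lambda$ is the expected number of corners of mark $0$ covering $\mathbf x$, and $\lambda<1$ on $H$. We ignore the null set where some $z_j=\frac12$. Given $\mathbf s$, the probability of label $y$ at a point with $\mathbf x\in H$ is $Q_y(\mathbf x,S)$, where

$$Q_1=e^{-\ell},\qquad Q_0=1-e^{-\ell},\qquad \ell=\lambda\Big(1+\alpha\frac{B-S}{2B}\Big).$$

Outside $H$, put $Q_0=1$ and $Q_1=0$. For $\mathbf x\in H$ and real $S\in[-B,B]$ we have $\lambda\le1$ and $e^\ell-1\ge\lambda$, so

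$$\Big|\frac{\partial}{\partial S}\log Q_y(\mathbf x,S)\Big|\le\frac{\alpha}{2B},\qquad y=0,1.\tag{1}$$

*Near independence.* Let $\mathbf x,\mathbf x'$ be independent and uniform. The variable $\max(x_1,x_1')$ has mean $2/3$. By Hoeffding's lemma, the expected number of corners covering both points is

$$(1+\alpha)e^{\kappa A/2}\big(Ee^{-\kappa\max(x_1,x_1')}\big)^A\le2e^{A(\kappa/2-2\kappa/3+\kappa^2/8)}\le2\Delta .$$

Now take $k$ independent uniform points, and let $R_i$ be the set of possible corners which cover the $i$th. We compare the real experiment with one in which each point has its own independent Poisson process. Given the points, the sets $R_i\setminus\bigcup_{l\ne i}R_l$ are disjoint, so the $i$th process can be taken to agree with the real one on the $i$th of these sets.

The corners covering each point are then the same in both experiments unless, for some $i<l$, the real process, the $i$th process or the $l$th process has a corner in $R_i\cap R_l$. Hence

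$$\Pr(\text{the two experiments disagree})\le3\tbinom k2\cdot2\Delta\le3k^2\Delta.\tag{2}$$

*Wrong directions are costly.* Let $\mu_j$, for $j\ge1$, be the volume of the set of $\mathbf x\in H$ which are covered by exactly one corner, that corner having mark $j$. These sets are disjoint. On the $j$th of them, $m=1[s_j(z_j-\frac12)>0]$.

A function with the wrong direction in $z_j$ has nonpositive covariance with this step along every line in direction $z_j$. Its mean squared error along the line is therefore at least $1/4$. If $W$ is the set of coordinates of $\mathbf z$ on which $\mathbf t$ is wrong, it follows that

$$L(m,\mathbf t)\ge\tfrac14\sum_{j\in W}\mu_j .$$

The $\mu_j$ have the common mean $\bar\mu=(\alpha/B)E[1_H\lambda e^{-(1+\alpha)\lambda}]$. The variable $\sum_dx_d-A/2$ is symmetric and unimodal. By Chebyshev's inequality it lies in $[-\sqrt A,\sqrt A]$ with probability at least $11/12$. It therefore lies in $(0,\rho\sqrt A]$ with probability at least $11\rho/24$. On this event $e^{-1}\le\lambda\le1$, so

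$$B\bar\mu\ge\tfrac{11}{24}e^{-3}\alpha\rho\ge\alpha\rho/50=32\epsilon .$$

Applying (2) with $k=2$ gives $\mathrm{Var}(\mu_j)\le12\Delta$. Consequently, however $W$ may depend on the corners,

$$E\,L(m,\mathbf t)\ge\frac14\Big(\bar\mu\,E|W|-\sum_jE|\mu_j-\bar\mu|\Big)\ge8\epsilon\,\frac{E|W|}{B}-B\sqrt\Delta.\tag{3}$$

*The density.* Put $\tau=\eta B/(2\alpha)$ and $\tilde S=\mathrm{sgn}(S)\max(|S|-\tau,0)$. Define

$$\omega(\mathbf x,\mathbf z,y)=\frac{Q_y(\mathbf x,\tilde S)}{Q_y(\mathbf x,S)}\quad\text{for }\mathbf x\in H,$$

and $\omega=1$ otherwise. By (1), $|\log\omega|\le\eta/4$. Let $p$ be the density proportional to $\omega(\mathbf x,\mathbf z,m(\mathbf x,\mathbf z))$. Then $e^{-\eta/2}\le p\le e^{\eta/2}$, so $p\in P_\infty(\eta)$ for every $\mathbf s$ and every set of corners.

Examples from $p$ can be generated by drawing uniform candidates and keeping each with probability $e^{-\eta/4}\omega\ge3/4$. Suppose each candidate were labeled using its own Poisson process. The retained examples would then be independent, with density proportional to $Q_y(\mathbf x,S)\,\omega=Q_y(\mathbf x,\tilde S)$. Call this law $\Pi_{\mathbf s}$. Under it the input is uniform, and the label depends on $\mathbf s$ only through $\tilde S$.

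We may assume $n\ge2$, since a rule can ignore examples. By Hoeffding's inequality, the first $4n$ candidates supply $n$ examples except with probability at most $e^{-2n}\le1/16$. Suppose that

$$n\le\Delta^{-1/2}/28.\tag{4}$$

Then (2), with $k=4n$, contributes at most another $1/16$. For each $\mathbf s$, the law of the real sample, averaged over the corners, is thus within $1/8$ of $\Pi_{\mathbf s}^n$ in total variation.

*The directions are hidden.* We use Assouad's method. Let $\mathbf s'$ differ from $\mathbf s$ in one coordinate. This changes $\tilde S$ by at most $2$, and does not change it when $|S|\le\tau-2$. Hoeffding's inequality and the bound $\max(\tau-2,0)^2\ge\tau^2/2-4$ give

$$\Pr(|S|>\tau-2)\le3e^{-\tau^2/(4B)}.$$

By (1), the likelihood ratio of $\Pi_{\mathbf s'}$ to $\Pi_{\mathbf s}$ differs from $1$ by at most $e^{\alpha/B}-1\le2\alpha/B$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $12(\alpha/B)^2e^{-\tau^2/(4B)}$. Suppose that

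$$n\le\frac1{96}\Big(\frac B\alpha\Big)^2\exp\Big(\frac{\eta^2B}{16\alpha^2}\Big).\tag{5}$$

Pinsker's inequality then places $\Pi_{\mathbf s}^n$ and $\Pi_{\mathbf s'}^n$ within $1/4$ in total variation. Averaged over $\mathbf s$, any guess of $s_j$ is wrong with probability at least $3/8$ under these laws, and so with probability at least $1/4$ on the real sample.

Thus $E|W|\ge B/4$. By (3), the expected cost is at least $2\epsilon-De^{-\sqrt A/48}$. This exceeds $\epsilon$, because $\epsilon\ge D^{-1/2}$ and $D$ is large. Fix $\mathbf s$ and a finite set of corners for which the expected cost exceeds $\epsilon$. This fixes $m$ and $p$.

*Passing to a network.* Let $m_\gamma$ be the minimum of the constant $1$, the group $\max\{0,\gamma(\sum_dx_d-A/2)\}$, and one group

$$\max\{0,\ \gamma(x_1-w_1),\ldots,\gamma(x_A-w_A),\ \gamma s_j(z_j-\tfrac12)\}$$

for each corner. The last hyperplane is omitted when $j=0$. For $\gamma>0$ this is a monotonic network in $M$.

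At each point, $m_\gamma=m$ for all large $\gamma$. With $p$ held fixed, the samples labeled by $m_\gamma$ and by $m$ therefore agree with probability tending to one. Also, for every $\mathbf t$,

$$\big|\sqrt{L(m_\gamma,\mathbf t)}-\sqrt{L(m,\mathbf t)}\big|\le\|m_\gamma-m\|_2\to0 .$$

The expected cost thus exceeds $\epsilon$ for some network $m_\gamma$.

*Choosing $\rho$.* Conditions (4) and (5) hold whenever

$$n\le c\min\Big\{e^{c\sqrt D/\rho},\ (\rho D/\epsilon)^2e^{c\eta^2\rho^2D/\epsilon^2}\Big\}.$$

If $\Lambda\le\sqrt D$, take $\rho=1$. The second expression has the required form. The first is also large enough, because $(D/\epsilon)^2\le D^3$.

If $\Lambda>\sqrt D$, take $\rho=\max(1600\epsilon,\sqrt D/\Lambda)\le1$. Since $\sqrt D/\Lambda\ge\epsilon$, we have

$$\frac{\sqrt D}\rho\ge\frac\Lambda{1600},\qquad\frac{\eta^2\rho^2D}{\epsilon^2}\ge\frac{(\eta D/\epsilon)^2}{\Lambda^2}\ge\Lambda .$$

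Both expressions are at least $e^{c\Lambda}$, and the factor $(D/\epsilon)^2\le D^3$ is absorbed by decreasing $c$. ∎

In this construction, evidence about $\mathbf s$ survives in the rare examples with large $|S|$. If the density is constrained only in mean square, that evidence can be erased too.

**Theorem 3.2** Let $3200\,\epsilon/\sqrt D\le\eta\le1/2$. For any rule using $n\le e^{c\sqrt D}$ examples, there are a monotonic network $m\in M$ and a density in $P_2(\eta)$ for which the expected cost exceeds $\epsilon$.

**Proof:**

Repeat the construction with $\rho=1$, so that $\alpha=1600\epsilon\le1/4$, and put $\tilde S=0$ everywhere. Now $\Pi_{\mathbf s}$ does not depend on $\mathbf s$, and only condition (4) is needed.

By (1), $|\log\omega|\le\alpha|S|/(2B)\le1/8$. Candidates can therefore be kept with probability $e^{-1/8}\omega\ge3/4$, and $|p-1|\le1/2$. Moreover $|\omega-1|\le\alpha|S|/B$ and $ES^2=B$. With $\omega$ evaluated at the true label, and using $B\ge D/3$,

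$$\|p-1\|_2=\frac{\|\omega-E\omega\|_2}{E\omega}\le\frac{e^{1/8}\alpha}{\sqrt B}\le\frac{3200\,\epsilon}{\sqrt D}.$$

The rest of the proof is unchanged. ∎

## 4 Procedures for Choosing Directions

The *linear rule* fits an affine function by least squares and returns the signs of its weights, with ties resolved arbitrarily. We first determine how much selection it tolerates.

**Theorem 4.1** For $m\in M$ and $p\in P_2(\eta)$, the expected cost of the linear rule is at most

$$10\eta\sqrt D+3D/\sqrt n+(D+1)e^{-n/(64D)}.$$

In particular, it succeeds on $P_2(\eta)$ with $\lceil100(D/\epsilon)^2\rceil$ examples if $\eta\le\epsilon/(20\sqrt D)$. Conversely, for each $0<\eta\le1/2$ there are $m\in M$ and $p\in P_\infty(\eta)$, with uncorrelated inputs, for which its cost is almost surely at least $c\min(1,\eta\sqrt D)$ for all sufficiently large $n$.

**Proof:**

Let $\phi=(1,\sqrt3u_1,\ldots,\sqrt3u_D)$, $\beta=E[m\phi]$ and $r=m-\beta\cdot\phi$. The coordinates of $\phi$ are orthonormal, so $E[r\phi]=0$, $|\beta|\le1$ and $Er^2\le1/4$. Also $|\phi|^2\le4D$.

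Expanding the fourth power shows that $\|\mathbf v\cdot\phi\|_4\le3^{1/4}$ for every unit vector $\mathbf v$. Therefore

$$|\mathbf v\cdot E_p[r\phi]|\le\|p-1\|_2\,\|r\|_4\,\|\mathbf v\cdot\phi\|_4\le\eta(1+3^{1/4})3^{1/4}\le4\eta .$$

If $\mathbf e$ is the sample mean of $r\phi$, it follows that $E|\mathbf e|\le4\eta+\sqrt{3D/(2n)}$.

We use the following matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$, and suppose the mean of the sum has least eigenvalue $\mu$. Then the least eigenvalue of the sum is below $\mu/2$ with probability at most $ke^{-\mu/(8R)}$.

Since $E_p[\phi\phi^T]\succeq I/2$, the sample mean $\hat G$ of $\phi\phi^T$ satisfies $\hat G\succeq I/4$ except with probability at most $(D+1)e^{-n/(64D)}$. In that case the fitted coefficients satisfy $|\hat\beta-\beta|=|\hat G^{-1}\mathbf e|\le4|\mathbf e|$. On the set $W$ of wrong signs, $|\beta_d|\le|\hat\beta_d-\beta_d|$. Lemma 2.1 gives

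$$L\le\sum_{d\in W}|\beta_d|/\sqrt3\le4\sqrt{D/3}\,|\mathbf e|.$$

Since $L\le1$ always, the upper bound follows.

For the converse, put $T=\sum_{d\ge2}u_d$, $v(u)=(3u-5u^3)/2$ and $b=\min\{\eta/(50\sqrt D),1/(2D)\}$. Take

$$m=\tfrac12\,1[x_1>\tfrac12]+\tfrac12\,1[\max_{d\ge2}x_d>1-b],\qquad p=1-\eta\,v(u_1)\,\mathrm{sgn}(T).$$

On $[-1,1]$, the polynomial $v$ is bounded by $1$ in absolute value and is orthogonal to all quadratics. Hence $p\in P_\infty(\eta)$ and $E_p[\phi\phi^T]=I$. The fitted coefficients therefore converge almost surely to $E_p[m\phi]$.

We have $E[v(u_1)1[u_1>0]]=1/16$. Hölder's inequality gives $E|T|\ge(ET^2)^{3/2}/(ET^4)^{1/2}\ge\sqrt{D-1}/3$. For $d\ge2$, therefore,

$$E_p[mu_d]\le\frac b2-\frac{\eta\,E|T|}{32(D-1)}\le\frac b2-\frac\eta{96\sqrt D}<0 .$$

All these inputs are eventually declared decreasing. For fixed $x_1$, Harris's inequality says that a function nonincreasing in them has nonpositive covariance with $m$. Its squared error is thus at least the conditional variance $q(1-q)/4$ of $m$, where $q=1-(1-b)^{D-1}$. Since $(D-1)b/2\le q\le1/2$, the claim follows. ∎

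To do better on $P_\infty(\eta)$, we compare tilted means. A stronger tilt magnifies the effect of a wrong direction, while the bias due to selection stays below $\eta$. The bias can be reduced further by first subtracting a rough approximation of the target. For this we need a covering bound, obtained by the Fourier method of (Bshouty and Tamon, 1996) and a grid reduction as in (Black, 2024).

**Lemma 4.2** Let $1/D\le\rho\le1/2$ and $\mathbf a\in[-\frac12,\frac12]^D$. There is a finite set $N_{\mathbf a}\subset M$ with

$$\log|N_{\mathbf a}|\le\exp\big(C(\sqrt D/\rho)\log D\big)$$

such that every $m\in M$ satisfies $E[\psi_{\mathbf a}|m-h|]\le\rho$ for some $h\in N_{\mathbf a}$.

**Proof:**

An increasing change of each coordinate carries $\psi_{\mathbf a}$ to the uniform density and preserves $M$, so assume $\mathbf a=\mathbf 0$. Put $\zeta=\rho/20$ and divide each axis into $R=\lceil D/\zeta\rceil$ equal intervals.

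The cells form at most $DR^{D-1}$ diagonal chains, and the indicator of an up-set is nonconstant on at most one cell of each chain. Deleting these cells from the up-set loses volume at most $\zeta$. What remains is an up-set made of whole cells. Let $f$ be its indicator.

Expand $f$ in a product orthonormal basis of grid functions, where each one-dimensional basis includes the constant. The degree of a basis function is its number of nonconstant factors. By Lemma 2.1(b), the sum of the squared coefficients, weighted by degree, is

$$\sum_dV_{\{d\}}(f)\le E\Big[f\sum_du_d\Big]\le\sqrt D .$$

So $f$ is within $\sqrt\zeta$ in $L^2$ of its projection onto degrees at most $k=\lceil\sqrt D/\zeta\rceil$. That space has dimension $K\le(DR)^k$, and its unit ball can be covered by at most $(3/\sqrt\zeta)^K$ balls of radius $\sqrt\zeta$.

Two such indicators whose projections share a ball differ by at most $4\sqrt\zeta$ in $L^2$, and hence by at most $16\zeta$ in $L^1$. All up-sets thus fall into at most $(3/\sqrt\zeta)^K$ classes of $L^1$ diameter at most $18\zeta$.

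An increasing $m$ is within $\zeta$ of $\zeta\sum_{1\le i\le1/\zeta}1[m\ge i\zeta]$. Hence each $M_{\mathbf s}$ falls into at most $(3/\sqrt\zeta)^{K/\zeta}$ classes of diameter at most $20\zeta=\rho$. Choose a member of each class, for each of the $2^D$ vectors $\mathbf s$. ∎

**Theorem 4.3** If $\eta\le\epsilon D^{-1/4}$, some rule succeeds on $P_\infty(\eta)$ with at most $C(D/\epsilon)^2e^{C\Lambda}$ examples. If $\epsilon D^{-1/4}<\eta\le1/2$, some rule succeeds with at most $e^{C\Lambda\log D}$ examples.

**Proof:**

We use the standard median-of-means estimate. Given $J$ functions of an example, each with second moment at most $\sigma^2$, it estimates all their means to within $\xi\le\sigma$ from $C(\sigma/\xi)^2\log(J/\epsilon)$ examples, except with probability $\epsilon/2$. It suffices to obtain cost at most $\epsilon/2$ when all the estimates are accurate.

Suppose first that $0<\theta\le1/2$ and that we have numbers $\hat F(\mathbf a)$ within $\delta$ of $F(\mathbf a)$ for all $\mathbf a\in\{0,\pm\theta\}^D$. Choose any $\mathbf t$ such that

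$$\hat F(-\theta\mathbf t_W)\le\hat F(\mathbf 0)+2\delta\quad\text{for every set }W .$$

By Lemma 2.1(c), the true directions $\mathbf s$ pass this test. For any $\mathbf t$ which passes, let $W$ be the set where $\mathbf t$ and $\mathbf s$ differ. Then $-\mathbf t_W=\mathbf s_W$, so $\theta V_W(m)/2\le4\delta$. Hence

$$L(m,\mathbf t)\le8\delta/\theta.\tag{6}$$

We also note that $E_p\psi_{\mathbf a}^2\le\frac32e^{\theta^2D/3}$ for these $\mathbf a$. There are now three cases.

*Case 1: $\eta\le\epsilon D^{-1/4}$.* Put $\xi=\max(\eta,\epsilon/\sqrt D)$ and $\theta=32\xi/\epsilon\le1/2$. Let $\hat F(\mathbf a)$ estimate $E_p[m\psi_{\mathbf a}]$ to within $\xi$. This mean differs from $F(\mathbf a)$ by at most $\eta E\psi_{\mathbf a}=\eta$. We may therefore take $\delta=2\xi$, and (6) gives cost at most $\epsilon/2$.

There are $3^D$ means to estimate, so $CD\xi^{-2}e^{\theta^2D/3}$ examples suffice. Since $\theta^2D\le1024(\Lambda+1)$, this is at most $C(D/\epsilon)^2e^{C\Lambda}$.

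*Case 2: $\Lambda=(\eta D/\epsilon)^{2/3}>\sqrt D$.* Put

$$\theta=\tfrac12\sqrt{\Lambda/D},\qquad\rho=\frac{\sqrt D}{192\Lambda},\qquad\xi=\eta\rho\le\rho/2 .$$

Since $\Lambda\le D$, we have $\theta\le1/2$ and $\rho\ge1/D$. For every $\mathbf a\in\{0,\pm\theta\}^D$ and every $h\in N_{\mathbf a}$, estimate both $E_p[\psi_{\mathbf a}|m-h|]$ and $E_p[\psi_{\mathbf a}(m-h)]$ to within $\xi$. Let $h_{\mathbf a}$ minimize the first estimate. Because $\frac12\le p\le\frac32$,

$$E[\psi_{\mathbf a}|m-h_{\mathbf a}|]\le2(\tfrac32\rho+2\xi)\le5\rho.\tag{7}$$

Let $\hat F(\mathbf a)$ be the known number $E[\psi_{\mathbf a}h_{\mathbf a}]$ plus the estimate of $E_p[\psi_{\mathbf a}(m-h_{\mathbf a})]$. Selection now affects only the residual, so the error is at most $\delta=\xi+5\eta\rho=6\eta\rho$. By (6), the cost is at most

$$\frac{48\eta\rho}\theta=\frac{\eta D}{2\Lambda^{3/2}}=\frac\epsilon2 .$$

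Here $\xi\ge D^{-2}$, $\theta^2D\le\Lambda$ and $\log|N_{\mathbf a}|\le e^{C\Lambda\log D}$. Thus $e^{C\Lambda\log D}$ examples suffice.

*Case 3: $\Lambda=\sqrt D/\epsilon$.* Select $h_{\mathbf 0}$ as in Case 2, but with $\rho=\epsilon/10$ and $\xi=\rho/2$. Output directions in which $h_{\mathbf 0}$ is monotonic. By (7), the cost is at most $\|m-h_{\mathbf 0}\|_2^2\le\|m-h_{\mathbf 0}\|_1\le\epsilon/2$. Again $e^{C\Lambda\log D}$ examples suffice. ∎

Table 1 combines Theorems 3.1 and 4.3. The exponent $2/3$ comes from two effects which multiply. Ignoring logarithms, $e^k$ examples permit a tilt of strength $\sqrt{k/D}$ and leave a residual of size $\sqrt D/k$. The signal $\epsilon\sqrt{k/D}$ overtakes the bias $\eta\sqrt D/k$ at $k=(\eta D/\epsilon)^{2/3}$.

| Range of $\eta$ (at most $1/2$) | Examples needed on $P_\infty(\eta)$ |
|---|---|
| $\eta\le\epsilon D^{-1/2}$ | $\Theta(D^2/\epsilon^2)$ |
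| $\epsilon D^{-1/2}\le\eta\le\epsilon D^{-1/4}$ | $\Theta(D^2/\epsilon^2)\exp\Theta(\eta^2D/\epsilon^2)$ |
| $\epsilon D^{-1/4}\le\eta\le\epsilon^{-1/2}D^{-1/4}$ | $\exp\tilde\Theta\big((\eta D/\epsilon)^{2/3}\big)$ |
| $\eta\ge\epsilon^{-1/2}D^{-1/4}$ | $\exp\tilde\Theta(\sqrt D/\epsilon)$ |

Table 1: Sample size of the best rule for $D^{-1/2}\le\epsilon\le\epsilon_0$. The tilde hides one factor of $\log D$, in the upper bound only.

## 5 Conclusion

We determined the number of examples needed to choose directions for a monotonic network from nearly uniform inputs, up to the factors shown in Table 1. For root-mean-square perturbations, the linear rule has optimal sample size up to a constant, and it tolerates deviations of order $\epsilon/\sqrt D$. At a constant multiple of that deviation, every rule needs $e^{\Omega(\sqrt D)}$ examples. For pointwise perturbations, rules with polynomial sample size can extend the tolerance by a factor of order $\sqrt{\log D}$, and no further.

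These are worst-case results in high dimension, with unoptimized constants. They do not suggest that the signs in the ten-input bond experiment were wrong. They do show that an expert who supplies the directions can be providing information which would take exponentially many examples, in $\sqrt D$, to recover.

Two questions remain. The first is whether the factor $\log D$ in the last two rows of the table is needed. The same gap appears in the bounds of (Black, 2024) for learning monotonic functions. The second concerns running time, since the procedures of Theorem 4.3 use exhaustive search. It would be useful to know whether a polynomial-time rule can obtain the $\sqrt{\log D}$ improvement over the linear fit.

## References

[1] J. Sill (1997). Monotonic Networks. *Advances in Neural Information Processing Systems 10*.

[2] H. Daniels and M. Velikova (2010). Monotone and Partially Monotone Neural Networks. *IEEE Transactions on Neural Networks 21*, 906-917.

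[3] D. Mikulincer and D. Reichman (2022). Size and Depth of Monotone Neural Networks: Interpolation and Approximation. *Advances in Neural Information Processing Systems 35*.

[4] C. Igel (2024). Smooth Min-Max Monotonic Networks. *International Conference on Machine Learning*.

[5] N. Bshouty and C. Tamon (1996). On the Fourier Spectrum of Monotone Functions. *Journal of the ACM 43*, 747-770.

[6] E. Blais, C. Canonne, I. Oliveira, R. Servedio and L.-Y. Tan (2015). Learning Circuits with Few Negations. *RANDOM*.

[7] H. Black (2024). Nearly Optimal Bounds for Sample-Based Testing and Learning of k-Monotone Functions. *RANDOM*. arXiv:2310.12375.

[8] A. Klivans, K. Stavropoulos, K. Tian and A. Vasilyan (2025). The Power of Iterative Filtering for Supervised Learning with (Heavy) Contamination. arXiv:2505.20177.

[9] D. Lee, S. Nadimpalli, M. Qiao and R. Rubinfeld (2026). Testing Unate Distributions. arXiv:2607.01573.

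[10] T. Ma, K. Verchand, T. Berrett, T. Wang and R. Samworth (2024). Estimation Beyond Missing (Completely) at Random. arXiv:2410.10704.

[11] L. Russo (1981). On the Critical Percolation Probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 56*, 229-237.

[12] S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

[13] M. Talagrand (1996). How Much Are Increasing Sets Positively Correlated? *Combinatorica 16*, 243-258.

[14] X. Chen, E. Waingarten and J. Xie (2017). Beyond Talagrand Functions: New Lower Bounds for Testing Monotonicity and Unateness. *STOC*. arXiv:1702.06997.

[15] J. Tropp (2012). User-Friendly Tail Bounds for Sums of Random Matrices. *Foundations of Computational Mathematics 12*, 389-434.
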